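# A Two-Sided Spectral Formula for the Regret of the Uniform Bayesian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the *log-loss regret* of the *Bayesian mixture* whose prior is uniform on a $d$-dimensional ball. Feder, Urbanke and Fogel bound this regret by $k/(2n)+\alpha+o(1/n)$ in the realizable case, assuming that Laplace's approximation to the posterior is valid. We replace that assumption by conditions on the model class and obtain an explicit formula involving the *whole spectrum* of the expected Hessian. The formula holds from *above and below*, at *finite sample size*, and in the *agnostic* setting. The dimension may far exceed the sample size $n$, provided that an effective dimension is small compared with $n$. The uniform prior turns out to act as an *implicit ridge penalty*. This penalty produces a bias term that is absent from the earlier bound and can dominate it.

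## 1 Introduction

We study how the spectrum of the *Fisher Information Matrix* (FIM) governs the regret of a Bayesian mixture in an over-parameterized class. Our starting point is Theorem 1 of Feder, Urbanke and Fogel [1]. Let the prior be uniform on a ball of radius $R$, and let the FIM have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Their theorem states that the regret after $n$ samples satisfies

$$\mathcal R_n\le \frac{k}{2n}+\alpha+o\Big(\frac1n\Big)\qquad\text{if }\lambda_{k+1}\le\frac{\alpha}{2R^2},\quad k\ll d,n. \tag{1}$$

It assumes realizability, stability of the FIM at the maximum likelihood estimator, and Laplace's approximation.

The last assumption is delicate when $k\ll d$. A distribution on the ball has total variance at most $R^2$. If the posterior has the Laplace covariance in all directions, then $(d-k)/(n\lambda_{k+1})\le R^2$. Hence $\alpha\ge 2(d-k)/n$, and (1) does not improve on the classical value $d/(2n)$. If the approximation is required only in the $k$ leading directions, it presumes that the prior does not displace them. We will see that the prior can displace them by much more than the posterior width.

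We therefore analyze the exact mixture. Theorem 1 gives a formula for its regret, with an error bound whose constants do not depend on $d$, $n$, $R$ or the spectrum. Corollary 3 deduces a finite-sample, agnostic version of (1). The examples of Section 5 show three regimes: one where (1) is attained, one where it diverges while the regret vanishes, and one where the regret exceeds it by a factor of order $\sqrt n$. Section 6 discusses prior work and limitations. The proofs are in the appendices.

## 2 Setup, Mixture Models, and Regret

Let $\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\}$, and let $w$ be the uniform prior on $\Theta$. The *model class* consists of positive, jointly measurable conditional densities $P_\theta(y\,|\,x)$. The training set $\mathcal S=(z_1,\dots,z_n)$ and the test pair $z=(x,y)$ are i.i.d., and their law need not belong to the class. Let $\theta_0$ minimize the expected log-loss. The learner and its *expected regret*, in nats, are

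$$Q(y\,|\,x;\mathcal S)=\int P_\theta(y\,|\,x)\,w(d\theta\,|\,\mathcal S),\qquad \mathcal R_n=\mathbb E\log\frac{P_{\theta_0}(y\,|\,x)}{Q(y\,|\,x;\mathcal S)}.$$

Write $u=\theta-\theta_0$ and $g_\theta(z)=\log[P_\theta(y\,|\,x)/P_{\theta_0}(y\,|\,x)]$. We use $|v|_B^2=v^\top Bv$ and $\|X\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|X|/b}\le2\}$.

**Assumption A.** There are constants $L\ge2$ and $\beta\in(0,1]$, a matrix $H\succ0$, and a centered random vector $s=s(z)$ with the following properties. First, $|\theta_0|\le(1-1/L)R$. Second, for every $v\in\mathbb R^d$ and every $\theta\in\Theta$ with $h:=|u|_H\le1/L$,

$$\|v\cdot s\|_{\psi_1}\le L|v|_H,\qquad \|g_\theta\|_{\psi_1}\le Lh,$$

$$\|g_\theta-u\cdot s\|_2\le Lh^{1+\beta},\qquad \big|\mathbb Eg_\theta+\tfrac12h^2\big|\le Lh^{2+\beta}.$$

Thus $s$ is the score and $H$ is the Hessian of the expected loss. Put $J=\mathbb E ss^\top$. In the realizable case, expanding $\mathbb Ee^{g_\theta}=1$ gives $J=H$, and both equal the FIM. We choose coordinates in which $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$.

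Assumption A quantifies the quadratic expansion that the proof in [1] applies on all of $\Theta$. It concerns one sample and one parameter value at a time. It requires neither concavity nor pointwise differentiability of the log-likelihood.

For example, suppose that $\log P_\theta(y\,|\,x)$ depends on $\theta$ through $\theta\cdot x$, with bounded second and third derivatives in that argument. Suppose also that the first derivative at $\theta_0\cdot x$ is sub-Gaussian, and that $v\cdot x/|v|_H$ is sub-Gaussian uniformly in $v$. Taylor's theorem then gives the four moment conditions, with $\beta=1$ and $L$ independent of the dimension. This covers linear, logistic and Student-$t$ regression.

## 3 Model Complexity and the Implicit Ridge

**The implicit ridge.** For $t\ge0$ define the decreasing function

$$\phi(t)=\sum_{i=1}^d\left[\frac{\lambda_i^2\theta_{0,i}^2+J_{ii}/n}{(\lambda_i+t)^2}+\frac1{n(\lambda_i+t)}\right],\qquad\text{and let}\quad \tau=\min\{t\ge0:\phi(t)\le R^2\}.$$

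The value $\phi(t)$ is the mean of $|\theta|^2$ under a Gaussian posterior with ridge parameter $t$. So $\tau$ is the smallest ridge for which that Gaussian fits in the ball in mean square. Our formula for the regret is

$$\mathcal R_*=\frac1{2n}\sum_{i=1}^d\left[\frac{\lambda_i}{\lambda_i+\tau}-\frac{\tau J_{ii}}{(\lambda_i+\tau)^2}\right]+\frac12\sum_{i=1}^d\frac{\lambda_i\tau^2\theta_{0,i}^2}{(\lambda_i+\tau)^2}. \tag{2}$$

In the realizable case, with $q_i=\lambda_i/(\lambda_i+\tau)$, these definitions give

$$\mathcal R_*=\frac1{2n}\sum_iq_i^2+\frac12\sum_i\lambda_i(1-q_i)^2\theta_{0,i}^2,\qquad n\tau\Big(R^2-\sum_iq_i^2\theta_{0,i}^2\Big)=d-\sum_iq_i^2. \tag{3}$$

**The effective dimension.** Define

$$G(t)=\frac1n\sum_i\frac{\lambda_i}{\lambda_i+t}+\sum_i\frac{\lambda_it^2\theta_{0,i}^2}{(\lambda_i+t)^2},\qquad \tau_0=\frac d{nR^2},\qquad \Gamma=\frac1n+G(\tau_0).$$

We regard $n\Gamma$ as the effective dimension. It lies between $1$ and $3d$. For every $k$,

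$$\Gamma\le\frac{k+1}n+\frac{R^2}d\sum_{i>k}\lambda_i+\sum_{i>k}\lambda_i\theta_{0,i}^2+b_k,\qquad b_k:=\Big(\frac d{nR^2}\Big)^2\sum_{i\le k}\frac{\theta_{0,i}^2}{\lambda_i}. \tag{4}$$

**Complexity at a constant radius.** Assumption A says nothing about distant models. We account for them by the complexity measure of [1], evaluated on a neighborhood that does not shrink with $n$:

$$\Omega=\{\theta\in\Theta:h\le r\},\qquad \mathrm{Comp}_n=-\mathbb E\log w(\Omega\,|\,\mathcal S),\qquad \mathrm{Comp}=\max\{\mathrm{Comp}_n,\mathrm{Comp}_{n+1}\}.$$

## 4 Spectrum-Based Regret Bounds

The following statements are proved in Appendix E, using the lemmas of Appendices A–D.

**Theorem 1.** *Let Assumption A hold. There are $r,c,C>0$, depending only on $L$ and $\beta$, such that whenever $\Gamma\le c$,*

$$|\mathcal R_n-\mathcal R_*|\le C\varepsilon\,\Gamma+\mathrm{Comp},\qquad \varepsilon=\Gamma^{\beta/8}+d^{-1/6}. \tag{5}$$

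The last term is exponentially small under either of two global conditions.

**Theorem 2.** *In the setting of Theorem 1, the following hold with constants $a,c,C>0$ depending only on $L$ and $\beta$.*

*(a) If $P_\theta(y\,|\,x)$ is log-concave in $\theta$, then $\mathrm{Comp}\le CR\sqrt{\lambda_1}\,e^{-cn}$.*

*(b) Suppose the data are realizable. Suppose that the Hellinger distance between the joint laws of $(x,y)$ satisfies $\mathrm{Hel}(\theta,\theta')\le L|\theta-\theta'|_H$ and $\mathrm{Hel}(\theta,\theta_0)\ge\min\{h,1\}/L$ on $\Theta$. If $N$ balls of radius $a$ in the norm $|\cdot|_H$ cover $\Theta$, then*

$$\mathrm{Comp}\le4N^{1/2}\,w(h\le a)^{-1/4}e^{-cn}.$$

**Corollary 3.** *In the setting of Theorem 1, let $k\ge1$ and $\lambda_{k+1}\le\alpha/(2R^2)$. Then, in both the realizable and the agnostic case,*

$$\mathcal R_n\le(1+C\varepsilon)\min\Big\{\frac d{2n},\ \frac k{2n}+\frac\alpha2+Cb_k\Big\}+\mathrm{Comp}. \tag{6}$$

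The proof of Theorem 1 has two stages. We first replace the log-likelihood by a quadratic, keeping the constraint $|\theta|\le R$. The resulting KL divergence between posteriors may be large, but it is small compared with $n\Gamma$, and a transportation inequality shows that this suffices. We then replace the constraint by the ridge $\tau$. This step uses a volume estimate and an integration by parts along a vector field tangent to the sphere.

## 5 The Role of the Spectrum and the Radius

Consider the realizable model $y=\theta\cdot x+\mathcal N(0,1)$ with $x\sim\mathcal N(0,H)$, and let $n\to\infty$. In each example below, $L$ is an absolute constant and Theorem 2(a) makes $\mathrm{Comp}$ negligible. Also $n\Gamma=o(d)$, so $\tau\asymp\tau_0$ by Lemma 5, and $\tau$ can be read off from (3).

**A spectral gap.** Let $\lambda_1=\dots=\lambda_k=1$, $\lambda_{k+1}\le1/(n^2d)$, $R^2=d$ and $|\theta_0|\le1$. Assume $k=o(\min\{n,d\})$ and $\log d=o(n)$. Then $\Gamma\asymp k/n$ and $\tau\sim1/n$, so

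$$\mathcal R_n\sim\frac k{2n}.$$

The leading term of (1) is exact here throughout the range $k=o(n)$, without a logarithmic loss.

**A power law.** Let $\lambda_i=i^{-2}$, $R^2=d=n^3$ and $\theta_0=e_1$. Then $\Gamma\asymp n^{-1/2}$ and $\tau\sim1/n$, so

$$\mathcal R_n\sim\frac1{2n}\sum_{i\ge1}\Big(1+\frac{i^2}n\Big)^{-2}\sim\frac\pi{8\sqrt n}.$$

The smallest admissible value of $k/(2n)+\alpha$ in (1) grows like $n^{1/3}$.

**Displacement by flat directions.** Let $R=1$, $\theta_0=e_1/2$, $d=\lceil n^{3/4}\rceil$, $\lambda_1=1$, and $\lambda_i=n^{-2}$ for $i\ge2$. The spectral condition in (1) holds with $k=1$ and $\alpha=2n^{-2}$. However, $\Gamma\asymp n^{-1/2}$ and $\tau\sim\frac43n^{-1/4}$, so

$$\mathcal R_n\sim\frac2{9\sqrt n}.$$

Reducing $|\theta_1|$ leaves more volume for the $d-1$ flat coordinates, and this pulls $\theta_1$ toward zero. The term $b_k$ in (6) is therefore necessary once Laplace's approximation is no longer assumed.

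## 6 Contributions and Relation to Prior Work

**Main contributions:**

1. **A two-sided formula.** Theorem 1 evaluates the regret that [1] bounds from above, for the same learner and prior.
2. **Finite samples in high dimension.** The error bound is explicit and allows $d\gg n$. No approximation to the posterior is assumed.
3. **The agnostic case.** The leading term $k/(2n)$ survives misspecification. The agnostic supervised bound in [1] averages the learner over sample sizes and carries a factor $\log n$.
4. **The bias of the uniform prior.** We identify the implicit ridge and show that its bias can be the dominant term.

**Relation to prior work.**

*Fixed-dimensional asymptotics.* The value $d/(2n)$ is classical for regular classes [2], also under misspecification [3]. Singular learning theory [3] treats a fixed singular class as $n\to\infty$. These limits do not distinguish a small positive eigenvalue from a large one.

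*Finite-sample bounds.* Wang and Yang [4] bound the risk of Gibbs posteriors with a sufficiently small learning rate, at order $(\log n)/n$ times the learning coefficient. Mourtada and Gaïffas [5] give spectral upper bounds for a different improper predictor. Compton et al. [6] obtain optimal rates up to constants for convex mixtures, again with a different estimator.

*Laplace approximation.* For Gaussian priors and concave log-likelihoods, Spokoiny [7] proves a total variation approximation when the cube of the effective dimension is $o(n)$. Katsevich and Katsevich [8] develop higher-order expansions as the ambient dimension approaches the concentration threshold $d\asymp n$. In our setting $d$ may exceed $n$, and the boundary of $\Theta$ affects the leading term.

*Ridge and spherical priors.* Expressions of the form (3) are familiar from ridge regression [9] and penalized likelihood [10]. Exchanging a spherical constraint for a Gaussian weight is the classical equivalence of ensembles [11, 12]. In Gaussian linear regression it was used by Dicker [13] and, in a Bayes-optimal setting, by Yu and Liu [14]. To our knowledge, no earlier result gives the regret of this mixture at a fixed $\theta_0$, for an arbitrary spectrum and a nonlinear or misspecified class.

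*Borrowed techniques.* Localized priors come from Catoni [15] and Zhang [16]. The transportation inequality is from [17, 18]. Stein-type integration by parts was applied to uniform priors on convex sets by Hartigan [19]. Theorem 2 uses Prékopa's theorem [20], the method of mixtures [21], and the square-root argument of Walker [22].

**Scope and limitations.** Formula (2) is an asymptotic equivalent when $\varepsilon\Gamma+\mathrm{Comp}=o(\mathcal R_*)$. Otherwise (5) is an additive estimate. We have not optimized the exponents in $\varepsilon$. Assumption A must hold along the long, nearly flat axes of the ellipsoid $h\le1/L$. It generally fails for deep networks, whose flat directions are curved, and we make no claim about them.

## A Mixture Models and Regret – Details

### A.1 Conventions

Constants $c,C$ depend only on $L$, $\beta$, and the order $p\ge1$ of a moment when one appears. The radius $r\le1/(8L)$ is fixed at the start of Appendix C. The threshold for $\Gamma$ is chosen after $r$. We often use $1\le n\Gamma$.

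We write $\nu(f)=\int f\,d\nu$. When $\theta$ is drawn from a data-dependent measure, $\|\cdot\|_p$ refers to the joint law of $(\mathcal S,\theta)$. Put

$$\xi=\frac1n\sum_js(z_j),\qquad \ell=\sum_jg_\theta(z_j),\qquad U=\frac n2h^2-n\xi\cdot u,\qquad \Delta=\ell+U.$$

We use three standard facts.

**(F1)** If $X$ is centered and $\|X\|_{\psi_1}\le b$, then $\mathbb Ee^{\mu X}\le e^{C\mu^2b^2}$ for $|\mu|b\le c$. A sum of $n$ independent copies of $X$ has $L^p$ norm at most $Cb\sqrt n$ [23, Chapter 2]. Hence $J\preceq CH$ and $\|v\cdot\xi\|_p\le C|v|_H/\sqrt n$. By the triangle inequality, $\big\||\xi|_B^2\big\|_p\le C\operatorname{tr}(BH)/n$ for diagonal $B\succeq0$.

**(F2)** If $V\ge0$, then $\|V\|_p\le C(1+\log\mathbb Ee^V)$. This follows from Markov's inequality.

**(F3)** Let $\nu$ have density proportional to $\exp(-|\theta|_B^2/2-V(\theta))$ on a convex set, with $V$ convex and $B\succ0$. Then $W_B(\nu',\nu)^2\le2D_{\rm KL}(\nu'\|\nu)$ for every $\nu'$. Here $W_B$ is the quadratic Wasserstein distance for the norm $|\cdot|_B$ [17, 18].

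### A.2 Three Posteriors

We compare the probability measures with densities

$$\rho\propto\mathbf 1_\Omega e^{\ell},\qquad \tilde\rho\propto\mathbf 1_\Omega e^{-U},\qquad \gamma_t\propto e^{-U-nt|\theta|^2/2}\ \text{ on }\mathbb R^d.$$

Under $\gamma_t$ we have $u=m_t+\zeta$, where $m_t=(H+t)^{-1}(\xi-t\theta_0)$ and $\zeta\sim\mathcal N(0,(n(H+t))^{-1})$ is independent of $\mathcal S$. Define

$$\mathcal F(\nu)=\tfrac12\nu\big(u^\top(H-J)u\big)+\tfrac12\nu(u)^\top J\,\nu(u).$$

Then $2\mathcal F(\gamma_t)=|m_t|_H^2+\operatorname{tr}[(H-J)(H+t)^{-1}]/n$. Since $\xi$ is centered with covariance $J/n$,

$$\mathbb E\gamma_t(|\theta|^2)=\phi(t),\qquad \mathbb E\mathcal F(\gamma_\tau)=\mathcal R_*. \tag{7}$$

Coupling $\nu$ with $\nu'$, and using $J\preceq CH$ and Cauchy–Schwarz, gives

$$|\mathcal F(\nu)-\mathcal F(\nu')|\le C\,W_H(\nu,\nu')\big(\nu(h^2)+\nu'(h^2)\big)^{1/2}. \tag{8}$$

**Lemma 4.** *Every probability measure $\nu$ on $\Omega$ satisfies $\big|\mathbb E_z\log\nu(e^{g_\theta(z)})+\mathcal F(\nu)\big|\le C\nu(h^{2+\beta})$.*

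*Proof.* Write $g=g_\theta(z)$ and $\Lambda(a)=\log\nu(e^{ag})$. Since $\mathbb Ee^{8|g|}\le2$ on $\Omega$, the function $\Lambda$ is almost surely smooth on $[0,1]$. Its third derivative is a third central moment, so

$$|\Lambda'''(a)|\le\frac{8\nu(|g|^3e^{ag})}{\nu(e^{ag})}\le8\nu(|g|^3e^{|g|})\,\nu(e^{|g|})\le8\nu(|g|^3e^{2|g|}).$$

The second step is Jensen's inequality. The third holds because increasing functions of $|g|$ are positively correlated. The right side has expectation at most $C\nu(h^3)$. By Taylor's theorem,

$$\mathbb E_z\Lambda(1)=\mathbb E_z\nu(g)+\tfrac12\mathbb E_z\mathrm{Var}_\nu(g)+O(\nu(h^3)).$$

Assumption A gives $\mathbb E_z\nu(g)=-\frac12\nu(h^2)+O(\nu(h^{2+\beta}))$. It also gives

$$\mathbb E_z(g_\theta-g_{\theta'})^2=|\theta-\theta'|_J^2+O\big((h+h')^{2+\beta}\big),$$

where $h'=|\theta'-\theta_0|_H$. Integrating against $\frac12\nu\otimes\nu$ yields

$$\mathbb E_z\mathrm{Var}_\nu(g)=\nu(|u|_J^2)-|\nu(u)|_J^2+O(\nu(h^{2+\beta})).$$

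Substituting both expansions proves the lemma. ∎

## B The Implicit Ridge – Details

**Lemma 5.** *We have $\tau\le C\tau_0$ and $n\Gamma\le3d$. At least one of the following holds:*

$$\text{(I)}\quad\tau\ge\tau_0/8,\qquad\qquad\text{(II)}\quad n\Gamma\ge d/12.$$

*Moreover, $G(t)\le C\Gamma$ for $\tau\le t\le\max\{\tau,\tau_0\}$.*

*Proof.* The first claim follows from $\phi(t)\le|\theta_0|^2+Cd/(nt)$ and $R^2-|\theta_0|^2\ge R^2/L$. The second follows from $nG(t)\le d+ntR^2/4$.

Suppose that (I) fails. Since $\sum_i(\lambda_i+\tau)^{-1}\le nR^2=d/\tau_0$, at most $d/4$ eigenvalues are below $\tau_0/8$. Each remaining eigenvalue contributes at least $1/9$ to $n\Gamma$. This gives (II).

In case (I), the ratio $t/\tau_0$ lies in $[1/8,C]$, so $G(t)\le CG(\tau_0)$. In case (II), $G(t)\le Cd/n\le C\Gamma$. ∎

**Lemma 6.** *Let $\tau\le t\le\max\{\tau,\tau_0\}$ and $\theta\sim\gamma_t$. For $v\in\{m_t,\zeta,u\}$,*

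$$\big\||v|_H^2\big\|_p\le C\Gamma,\qquad \big\|n|v|_{H+t}^2\big\|_p\le Cd,\qquad \|U\|_p\le Cd.$$

*If $t>0$, then also*

$$\big\||\theta|^2-\phi(t)\big\|_2\le CR^2\big((ntR^2)^{-1/2}+n^{-1/2}\big). \tag{9}$$

*Proof.* Let $\eta=(H+t)^{-1}\xi$, so that $u=-t(H+t)^{-1}\theta_0+\eta+\zeta$. By (F1), the squared $H$-norm of each summand has $L^p$ norm at most $CG(t)$. Its squared $(H+t)$-norm has $L^p$ norm at most $tR^2+Cd/n$. Lemma 5 gives the first two bounds. The third follows from $|\xi\cdot u|\le|\eta|_{H+t}|u|_{H+t}$.

For (9), put $\bar\theta=H(H+t)^{-1}\theta_0$ and expand

$$|\theta|^2=|\bar\theta|^2+|\eta|^2+2\bar\theta\cdot\eta+2(\bar\theta+\eta)\cdot\zeta+|\zeta|^2.$$

The matrix $\Sigma=(n(H+t))^{-1}$ has trace at most $\phi(t)\le R^2$ and operator norm at most $1/(nt)$. The covariances of $\eta$ and $\zeta$ are at most $C\Sigma$, and $\mathbb E|\bar\theta+\eta|^2\le R^2$. So each of the last three terms has variance at most $CR^2/(nt)$.

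Finally, $\eta$ is a sum of $n$ i.i.d. centered vectors $\eta_j$ with $\big\||\eta_j|^2\big\|_2\le C\operatorname{tr}\Sigma/n$. Therefore

$$\mathrm{Var}(|\eta|^2)\le n\mathbb E|\eta_1|^4+2\operatorname{tr}(\mathrm{Cov}(\eta)^2)\le CR^4/n+CR^2/(nt).\qquad∎$$

## C From the Likelihood to a Quadratic – Details

Let $\delta=g_\theta-\mathbb Eg_\theta-u\cdot s$ and $\bar\Delta=\sum_j\delta(z_j)$. For $h\le1/L$, Assumption A gives

$$|\Delta-\bar\Delta|\le Lnh^{2+\beta},\qquad\|\delta\|_{\psi_1}\le Ch,\qquad\|\delta\|_2\le Lh^{1+\beta}.$$

For $|\mu|h\le c$ we have $\mathbb Ee^{\mu\delta}\le1+\mu^2\|\delta\|_2\|\delta e^{|\mu\delta|}\|_2\le1+C\mu^2h^{2+\beta}$. Thus, for each fixed $\theta$,

$$\mathbb Ee^{\mu\bar\Delta}\le\exp(Cn\mu^2h^{2+\beta})\qquad(|\mu|h\le c). \tag{10}$$

We now fix $r\le1/(8L)$ so small that $\mathbb Ee^{4\Delta}\le e^{nh^2}$ on $\Omega$.

### C.1 The Localized Prior

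Let $k_0$ be the number of eigenvalues that are at least $\tau_0$, unless this number exceeds $d/2$, in which case set $k_0=d$. Split vectors as $v=(v',v'')$, where $v'$ holds the first $k_0$ coordinates. Let

$$B=\mathrm{diag}(\lambda_1^{-1},\dots,\lambda_{k_0}^{-1},\tau_0^{-1},\dots,\tau_0^{-1}).$$

Then $H\preceq B^{-1}$, and the definition of $\Gamma$ gives

$$k_0\le4n\Gamma,\qquad \operatorname{tr}(BH)\le6n\Gamma,\qquad |\theta_0''|_H^2\le4\Gamma,\qquad b_{k_0}\le4\Gamma\ \text{ if }k_0<d. \tag{11}$$

By (F1), the variable $\Xi=n|\xi|_B^2+n|\xi''\cdot\theta_0''|$ satisfies $\|\Xi\|_p\le Cn\Gamma$.

Let $\pi$ be the probability measure on $\Omega$ with density proportional to $e^{-nh^2/8}$. It does not depend on the data. Put $\Omega'=\{\theta\in\Theta:h\le r/2\}$.

**Lemma 7.** *We have $\pi(\Omega')\ge1/2$, $\ \pi(e^{nh^2/16})\le e^{Cn\Gamma}$, and $\pi(e^{4n\xi\cdot u})\le e^{Cn\Gamma+C\Xi}$.*

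*Proof.* We show that, for $a\in\{0,4\}$,

$$w\big(e^{an\xi\cdot u-nh^2/16}\big)\le e^{Cn\Gamma+Ca\Xi}\,w\big(e^{-nh^2/8}\big). \tag{12}$$

*Flat coordinates.* Suppose $k_0<d$. Given $\theta'$, the vector $\theta''$ is uniform on a centered ball of dimension at least $d/2$ and radius at most $R$. The even moments of its projection on a unit vector are at most those of $\mathcal N(0,2R^2/d)$. Hence

$$w(e^{v\cdot\theta''}\,|\,\theta')\le e^{|v|^2/(n\tau_0)},\qquad w\big(|u''|_H^2\,\big|\,\theta'\big)\le C\Gamma,$$

where the second bound uses (11). We also have $an\xi'\cdot u'\le n|u'|_H^2/32+Can|\xi'|_B^2$. Integrate out $\theta''$, using Jensen's inequality for the lower bound:

$$w\big(e^{an\xi\cdot u-nh^2/16}\big)\le e^{Ca\Xi}\,w\big(e^{-n|u'|_H^2/32}\big),\qquad w\big(e^{-nh^2/8}\big)\ge e^{-Cn\Gamma}\,w\big(e^{-n|u'|_H^2/8}\big).$$

These inequalities also hold when $k_0=d$, where $\theta''$ is absent.

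*Remaining coordinates.* The prior density of $u'$ is proportional to $e^{\Psi}$, where

$$\Psi(u')=\tfrac{d-k_0}2\log(R^2-|\theta_0'+u'|^2)$$

inside the ball and $\Psi=-\infty$ outside. This function is concave. Its gradient $b=\nabla\Psi(0)$ vanishes if $k_0=d$. Otherwise $|b|_B^2\le Cn^2b_{k_0}\le Cn^2\Gamma$. In both cases

$$|b\cdot u'|\le n|u'|_H^2/64+Cn\Gamma.$$

The concave function $\bar\Psi=\Psi-b\cdot u'$ is maximal at zero, so $\bar\Psi(3u')\le\bar\Psi(u')$. Substituting $3u'$ for $u'$ gives

$$\begin{aligned}\int e^{\Psi-n|u'|_H^2/32}&\le e^{Cn\Gamma}\int e^{\bar\Psi-n|u'|_H^2/64}\le e^{Cn\Gamma}3^{k_0}\int e^{\bar\Psi-9n|u'|_H^2/64}\\&\le e^{2Cn\Gamma}3^{k_0}\int e^{\Psi-n|u'|_H^2/8}.\end{aligned}$$

Since $k_0\le4n\Gamma$, this proves (12).

By (12) with $a=0$ and Jensen's inequality, $h^2$ has mean at most $C\Gamma$ under the probability measure proportional to $e^{-nh^2/8}w$. For small $\Gamma$, this measure gives $\Omega'$ mass at least $1/2$. Conditioning it on $\Omega$ therefore costs at most a factor $2$, and all three claims follow. ∎

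### C.2 Comparison of the Posteriors

**Lemma 8.** *Under both $\rho$ and $\tilde\rho$ we have $\|h\|_p\le C\sqrt\Gamma$. Moreover,*

$$\mathbb E|\mathcal F(\rho)-\mathcal F(\tilde\rho)|\le C\Gamma^{1+\beta/8}.$$

*Proof.* Put $\omega=e^{\ell+nh^2/8}$, so that $d\rho/d\pi=\omega/\pi(\omega)$. Define

$$\mathcal D=\log\frac{\pi(\omega^2)}{\pi(\omega\mathbf 1_{\Omega'})^2}\ge0.$$

Let $\pi'=\pi(\cdot\,|\,\Omega')$. Jensen's inequality gives $\pi(\omega\mathbf 1_{\Omega'})\ge\frac12e^{\pi'(\ell)}$. Cauchy–Schwarz gives

$$\pi(\omega^2)^2\le\pi(e^{4n\xi\cdot u})\,X,\qquad X:=\pi(e^{4\Delta-3nh^2/2}).$$

By the choice of $r$, we have $\mathbb EX\le1$. Lemma 7 now yields

$$\mathcal D\le Cn\Gamma+C\Xi+2|\pi'(\ell)|+\tfrac12\log X. \tag{13}$$

For fixed $\theta\in\Omega$, (F1) gives $\|\ell\|_p\le C(nh^2+\sqrt n\,h)$. Also $\pi'(h^2)\le C\Gamma$. Hence $\|\mathcal D\|_p\le Cn\Gamma$.

For any $V=V(\mathcal S,\theta)\ge0$, Cauchy–Schwarz gives $\rho(e^{V/2})^2\le e^{\mathcal D}\pi(e^V)$. Apply (F2) first under $\rho$, and then to the random variable $\log\pi(e^V)$. This gives

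$$\mathbb E\pi(e^V)\le e^{Cn\Gamma}\quad\Longrightarrow\quad\big(\mathbb E\rho(V^p)\big)^{1/p}\le C'n\Gamma. \tag{14}$$

The same argument, with $\ell$ replaced by $-U$ and $\Delta$ by zero, proves (14) for $\tilde\rho$.

Taking $V=nh^2/16$ proves the moment bounds. Next take

$$V=\mu|\bar\Delta|,\qquad \mu=c\sqrt\Gamma\,(h+\sqrt\Gamma)^{-1-\beta/2}.$$

Here $\mu h\le c\Gamma^{1/2-\beta/4}\le c$ and $\mu^2h^{2+\beta}\le c^2\Gamma$. So (10) gives the hypothesis of (14). Under either posterior, therefore,

$$\|\Delta\|_1\le\|V\|_2\|1/\mu\|_2+Ln\|h^{2+\beta}\|_1\le Cn\Gamma^{1+\beta/4}.$$

By Jensen's inequality,

$$D_{\rm KL}(\rho\|\tilde\rho)=\rho(\Delta)-\log\tilde\rho(e^\Delta)\le\rho(\Delta)-\tilde\rho(\Delta).$$

Since $\Omega$ is convex, (F3) gives $\mathbb EW_H(\rho,\tilde\rho)^2\le C\Gamma^{1+\beta/4}$. The last claim follows from (8) and Cauchy–Schwarz. ∎

## D From the Ball to the Ridge – Details

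Put $\kappa=d^{-1/3}+\sqrt\Gamma$.

### D.1 A Volume Estimate

**Lemma 9.** $\ \mathbb ED_{\rm KL}(\tilde\rho\|\gamma_\tau)\le C\kappa d$.

*Proof.* Define

$$Z=\int_\Omega e^{-U}d\theta,\qquad \Phi(t)=\log\int_{\mathbb R^d}e^{-U+nt(R^2-|\theta|^2)/2}\,d\theta.$$

Since $|\theta|\le R$ on $\Omega$, we have $D_{\rm KL}(\tilde\rho\|\gamma_\tau)\le\Phi(\tau)-\log Z$. Set $t=\max\{\tau,d^{-1/3}\tau_0\}$. By (7),

$$\mathbb E[\Phi(t)-\Phi(\tau)]=\frac n2\int_\tau^t(R^2-\phi)\ge0.$$

So it suffices to bound $\mathbb E[\Phi(t)-\log Z]$.

Consider the data-dependent numbers

$$a=\gamma_t\Big(h+R^{-2}\big||\theta|^2-\phi(t)\big|\Big),\qquad b=\gamma_t(|U|).$$

Since $ntR^2\ge d^{2/3}$, Lemma 6 gives $\|a\|_2\le C\kappa$ and $\|b\|_2\le Cd$. Let $\mathcal E$ be the set on which the two integrands are at most $3a$ and $3b$, respectively. Markov's inequality gives $\gamma_t(\mathcal E)\ge1/3$.

Put $C_1=\max\{3/r,2L\}$ and $\sigma=(1+C_1a)^{-1}$. For $\theta\in\mathcal E$ we have $\sigma h\le r$ and

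$$|\theta_0+\sigma u|\le R\big[(1-\sigma)(1-1/L)+\sigma(1+2a)\big]\le R.$$

Thus the contraction $\theta\mapsto\theta_0+\sigma u$ maps $\mathcal E$ into $\Omega$. Since $U$ is convex and vanishes at $\theta_0$,

$$U(\theta_0+\sigma u)\le\sigma U(\theta)\le U(\theta)+3C_1ab\qquad\text{on }\mathcal E.$$

A change of variables gives

$$Z\ge\sigma^de^{-3C_1ab}\int_{\mathcal E}e^{-U}d\theta\ge\tfrac13\sigma^d\exp\Big(\Phi(t)-3C_1ab-\frac{nt}2\big(R^2-\phi(t)+3aR^2\big)\Big).$$

Using $ntR^2\le Cd$, we obtain

$$\Phi(t)-\log Z\le\log3+Ca(d+b)+\frac{nt}2(R^2-\phi(t)).$$

If $t=\tau$, then $\tau>0$ and the last term vanishes. Otherwise that term is at most $d^{2/3}$. Taking expectations completes the proof. ∎

### D.2 Integration by Parts

The bound of Lemma 9 involves $d$, which may be much larger than $n\Gamma$. In that case we use it only to control one scalar quantity, called $Y$ below.

**Lemma 10.** $\ \mathbb E|\mathcal F(\tilde\rho)-\mathcal F(\gamma_\tau)|\le C\sqrt\kappa\,\Gamma$.

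*Proof.* Write $K=H+\tau$ and $m=m_\tau$. Choose, measurably in $\mathcal S$, an optimal coupling of $\theta\sim\tilde\rho$ and $\theta^*\sim\gamma_\tau$. By (F3) and Lemma 9,

$$n\,\mathbb E|\theta-\theta^*|_K^2\le C\kappa d. \tag{15}$$

In case (II) of Lemma 5, the claim follows from (15), (8) and the moment bounds of Lemmas 6 and 8. So assume case (I). Then $n\tau R^2\asymp d$ and $\phi(\tau)=R^2$.

*Step 1: the scalar $Y$.* Regard $\zeta=u-m$ as a function of $\theta$, and set

$$Y(\theta)=d-nu\cdot K\zeta+n\tau(|\theta|^2-R^2).$$

Under $\gamma_\tau$, the variable $d-nu\cdot K\zeta=(d-n|\zeta|_K^2)-nm\cdot K\zeta$ has second moment $2d+n\mathbb E|m|_K^2\le Cd$. Together with (9), this gives $\|Y(\theta^*)\|_2\le C\kappa d$. Furthermore,

$$|Y(\theta)-Y(\theta^*)|\le n|\theta-\theta^*|_K\big(|\zeta|_K+|\zeta^*|_K+|m|_K+\sqrt\tau|\theta|+\sqrt\tau|\theta^*|\big).$$

The bracket has $L^4$ norm at most $C\sqrt{d/n}$. This follows from Lemmas 5, 6 and 8, together with $|u|_K^2\le h^2+4\tau R^2$ on $\Theta$. By (15) and Hölder's inequality,

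$$\|Y(\theta)\|_{4/3}\le Cd\sqrt\kappa. \tag{16}$$

*Step 2: an exact identity.* Fix $\mathcal S$ and put $\bar\zeta=\tilde\rho(\zeta)$. Define

$$f(\theta)=K^{-1}\big[(H-J)\zeta+2Hm+J\bar\zeta\,\big],\qquad T=\operatorname{div}f-nf\cdot K\zeta.$$

Substituting $u=m+\zeta$ into $\mathcal F$ gives

$$\begin{aligned}2\mathcal F(\tilde\rho)-2\mathcal F(\gamma_\tau)&=\tilde\rho\big(\zeta^\top(H-J)\zeta\big)+\bar\zeta^\top(2Hm+J\bar\zeta)-\tfrac1n\operatorname{tr}[K^{-1}(H-J)]\\&=-\tilde\rho(T)/n.\end{aligned} \tag{17}$$

Now let

$$D=R^2-\theta\cdot\theta_0,\qquad v=f-\frac{\theta\cdot f}D\,u,\qquad \chi=1-\frac{h^2}{r^2}.$$

On $\Theta$ we have $D\ge R^2/L$. On the sphere $|\theta|=R$ we have $\theta\cdot u=D$, so $v$ is tangent to the sphere. On the rest of $\partial\Omega$ we have $\chi=0$. Hence the field $\chi ve^{-U}$ has zero flux through $\partial\Omega$.

Using $\nabla U=n(K\zeta-\tau\theta)$ and $\theta\cdot u-D=|\theta|^2-R^2$, direct differentiation gives

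$$\operatorname{div}v-v\cdot\nabla U=T-T',\qquad T'=\frac{\theta\cdot f}D\Big(Y+\frac{u\cdot\theta_0}D\Big)+\frac{u\cdot\nabla(\theta\cdot f)}D.$$

The divergence theorem on the convex body $\Omega$ therefore yields

$$\tilde\rho(T)=\tilde\rho\big((1-\chi)T+\chi T'+2r^{-2}v^\top Hu\big). \tag{18}$$

*Step 3: bounds.* Let $M=\sqrt\Gamma+h+\tilde\rho(h)+|m|_H$. Then $\|M\|_p\le C\sqrt\Gamma$, and $|\zeta|_H,|\bar\zeta|_H\le M$. Since $J\preceq CH$,

$$|f|_H\le|Kf|_{H^{-1}}\le CM,\qquad |\operatorname{div}f|\le CnG(\tau)\le Cn\Gamma,\qquad |T|\le CnM^2.$$

Also $|\tau K^{-1}u|_H\le h$ and $|\tau K^{-1}\theta|_H\le\sqrt{G(\tau)}+h\le CM$. We have

$$u\cdot\nabla(\theta\cdot f)=u\cdot f+\theta\cdot K^{-1}(H-J)u.$$

Cauchy–Schwarz in the dual norms $|\cdot|_H$ and $|\cdot|_{H^{-1}}$ then gives

$$\tau|\theta\cdot f|+\tau|u\cdot\nabla(\theta\cdot f)|\le CM^2.$$

Since $\tau D\ge cd/n$ and $|u\cdot\theta_0|/D\le2L$, it follows that

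$$|T'|\le CnM^2(1+|Y|)/d,\qquad |v^\top Hu|\le CM^2+CnM^4/d.$$

Insert these bounds and $0\le1-\chi\le CM^2$ into (18). By Hölder's inequality and (16),

$$\frac1n\mathbb E|\tilde\rho(T)|\le C\Big(\Gamma^2+\frac\Gamma n+\frac{\|M^2\|_4\,(1+\|Y\|_{4/3})}d\Big)\le C\sqrt\kappa\,\Gamma.$$

The lemma follows from (17). ∎

## E Spectrum-Based Regret Bounds – Details

Write $Z_j(A)=\int_A\exp\big(\sum_{i\le j}g_\theta(z_i)\big)\,dw$, where $z_{n+1}$ is the test pair.

### E.1 Proof of Theorem 1

We may assume that $\mathrm{Comp}$ is finite. The regret equals $-\mathbb E\log[Z_{n+1}(\Theta)/Z_n(\Theta)]$, and $\mathrm{Comp}_j=\mathbb E\log[Z_j(\Theta)/Z_j(\Omega)]$. Hence

$$\mathcal R_n=-\mathbb E\log\rho(e^{g_\theta(z)})+\mathrm{Comp}_n-\mathrm{Comp}_{n+1}.$$

By Lemmas 4, 8 and 10, the first term differs from $\mathbb E\mathcal F(\gamma_\tau)$ by at most

$$C\Gamma\big(\Gamma^{\beta/2}+\Gamma^{\beta/8}+\sqrt\kappa\big)\le C\varepsilon\Gamma.$$

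By (7), $\mathbb E\mathcal F(\gamma_\tau)=\mathcal R_*$. Both complexities are nonnegative, so their difference is at most $\mathrm{Comp}$ in absolute value. ∎

### E.2 Proof of Theorem 2

Replacing $n$ by $n+1$ changes $\Gamma$ by a bounded factor and leaves $\Omega$ unchanged. So it suffices to bound $\mathrm{Comp}_n$.

**(a)** Marginals of log-concave functions are log-concave [20]. Hence $a\mapsto\log w(h\le a\,|\,\mathcal S)$ is concave. It vanishes at $a=2R\sqrt{\lambda_1}$. Comparing slopes gives

$$-\log w(\Omega\,|\,\mathcal S)\le\frac{4R\sqrt{\lambda_1}}r\log\frac{Z_n(\Omega)}{Z_n(\Omega')}.$$

For small $\Gamma$, Lemma 7 gives $\pi(h>r/2)\le e^{-2c_1n}$ with $c_1=r^2/256$. By Cauchy–Schwarz, with $\mathcal D$ as in Lemma 8,

$$\log\frac{Z_n(\Omega)}{Z_n(\Omega')}\le\log\big(1+e^{\mathcal D/2-c_1n}\big)\le e^{-c_1n/2}+(1+\mathcal D)\mathbf 1\{\mathcal D>c_1n\}.$$

Since $\|\mathcal D\|_2\le Cn$, it remains to show that $\mathbb P(\mathcal D>c_1n)\le Ce^{-cn}$.

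We use (13). Fix a small constant $\eta>0$ and assume $12\Gamma\le\eta^2$. Markov's inequality gives $\mathbb P(\log X>n\eta^2)\le e^{-n\eta^2}$. Both $\pi'(\ell)$ and $n\xi''\cdot\theta_0''$ are sums of $n$ i.i.d. variables with mean $O(\eta^2)$ and $\psi_1$-norm $O(\eta)$. By (F1), each exceeds $Cn\eta^2$ in absolute value with probability at most $2e^{-n\eta^2}$.

To bound $|\xi|_B$, let $\zeta\sim\mathcal N(0,B/n)$ be independent of the data. By (11), the symmetric set $A=\{|\zeta|_H\le\eta\}$ has probability at least $1/2$. Choose $v$ with $|v|_{B^{-1}}=\eta$ and $v\cdot\xi=\eta|\xi|_B$. Then $|v|_H\le\eta$. Restrict the integral below to $v+A$, shift by $v$, and apply Jensen's inequality on $A$:

$$\mathbb E_\zeta\big[e^{n\zeta\cdot\xi}\mathbf 1\{|\zeta|_H\le2\eta\}\big]\ge\tfrac12e^{n\eta|\xi|_B-n\eta^2/2}.$$

By (F1), the left side has expectation at most $e^{Cn\eta^2}$. Hence $\mathbb P(|\xi|_B>C\eta)\le2e^{-n\eta^2}$.

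Altogether, $\mathcal D\le Cn\eta^2$ outside an event of probability $7e^{-n\eta^2}$, with $C$ independent of $\eta$. Choosing $C\eta^2\le c_1$ proves (a).

**(b)** We use the convention $\mathrm{Hel}^2=\int(\sqrt p-\sqrt{p'})^2$. Take $a\le r/(4L^2)$, and partition $\Theta\setminus\Omega$ into at most $N$ cells of $H$-diameter at most $2a$.

Hellinger balls are convex. So every mixture of models from one cell is at distance at least $r/L-2La\ge r/(2L)$ from the true law. Its affinity with the true law is at most $1-\eta$, where $\eta=r^2/(8L^2)$. For each cell $A$, therefore,

$$\mathbb E\big[Z_{j+1}(A)^{1/2}\,\big|\,z_1,\dots,z_j\big]\le(1-\eta)Z_j(A)^{1/2}.$$

Iterating and summing over the cells gives $\mathbb EZ_n(\Theta\setminus\Omega)^{1/2}\le Ne^{-n\eta}$.

For small $a$, (F1) gives $\mathbb Ee^{-\ell/2}\le e^{Cna^2}$ on $\{h\le a\}$. Jensen's inequality on that set gives

$$\mathbb EZ_n(\Omega)^{-1/2}\le w(h\le a)^{-1/2}e^{Cna^2}.$$

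Finally, use $\log(1+x)\le4x^{1/4}$ and Cauchy–Schwarz:

$$\mathrm{Comp}_n=\mathbb E\log\Big(1+\frac{Z_n(\Theta\setminus\Omega)}{Z_n(\Omega)}\Big)\le4N^{1/2}\,w(h\le a)^{-1/4}e^{-n(\eta-Ca^2)/2}.$$

Choosing $Ca^2\le\eta/2$ proves (b). ∎

### E.3 Proof of Corollary 3

With $q_i=\lambda_i/(\lambda_i+\tau)$, the definitions give

$$d-2n\mathcal R_*=n\tau\Big(\phi(\tau)-\sum_iq_i\theta_{0,i}^2\Big).$$

Either $\tau=0$ or $\phi(\tau)=R^2$. So the right side is nonnegative, and $\mathcal R_*\le d/(2n)$.

Next, $\sum_i[n(\lambda_i+\tau)]^{-1}\le\phi(\tau)\le R^2$. Splitting the sums in $G(\tau)$ at $k$ and using $\tau\le C\tau_0$, we get

$$\mathcal R_*\le\frac{G(\tau)}2\le\frac k{2n}+\frac{\lambda_{k+1}}2\big(R^2+|\theta_0|^2\big)+\frac{\tau^2}2\sum_{i\le k}\frac{\theta_{0,i}^2}{\lambda_i}\le\frac k{2n}+\frac\alpha2+Cb_k.$$

By Lemma 5 and (4), $\Gamma\le\min\{3d/n,\ 2k/n+\alpha+b_k\}$. Substituting these bounds into (5) gives (6). ∎
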